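\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}{\mathbb I}

\title[Self-controlled case series with postponed treatment]{Causal Inference from Self-controlled Case Series when Unmeasured Illness Postpones Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The self-controlled case series (SCCS) design removes time-invariant confounding, but its causal justifications assume that no unmeasured time-varying factor affects both treatment and outcome. This is doubtful in vaccine studies, because people wait until they feel well. We show that the assumption can be dropped when such factors postpone treatment rather than cancel it. We let the treatment date differ from an unobserved planned date by a delay that may depend on hidden health states and on the events themselves. If the untreated risk is stationary with short memory, long follow-up identifies the causal rate ratio among the treated, from cases only, whenever the delay has a finite moment of order $1/2$. No instrument, proxy, independence between events or homogeneity of effects is needed. The exponent is sharp: with all lower moments finite, an inert vaccine can reproduce exactly the event histories of a harmful one. Without short memory, the critical exponent is $1$. We also determine the minimax error, up to constants, as a function of the number of events, the length of follow-up, the moment order and the fraction of cancelled treatments. The same rate is the detection limit for tests of no effect.
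\end{abstract}

\maketitle

\section{Introduction}

Evidence on rare side effects of vaccines often comes from the self-controlled case series (SCCS) design \citep{F95,FWG18}. The design compares the period just after vaccination with other periods in the life of the same person, and it uses only people who had the event. Its weakness is that the vaccination date is chosen. A child with a fever, or an adult with early symptoms of a thrombosis, is told to come back later. The days after vaccination are then unusually healthy for reasons that the vaccine did not cause and that the records do not show. This healthy vaccinee effect \citep{FC92} is unmeasured time-varying confounding, and it can hide a real side effect.

\citet{PPS26} recently gave a causal justification of the design that does not start from a parametric model; see also \citet{EGF26}, and \citet{SHR23} for the case-crossover design. They separate two conditions that the usual Poisson model merges: stationarity of the potential outcomes, and exchangeability of treatment given fixed characteristics and measured covariates. They relax several other assumptions for the purpose of testing, but their estimator and both of their tests require exchangeability. So does the design of \citet{DSMT26}. The separation raises a question: how much can be learned from stationarity when exchangeability fails?

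Existing extensions do not answer it. Methods for event-dependent exposure \citep{FWH09}, and their counterparts for panel data \citep{W97,BDG25}, let treatment respond to past events, but not to a hidden state that predicts future events. Lagged treatments are valid instruments if the dependence has a known finite range \citep{AB91}. Proxy methods require further measurements \citep{MGT18}. The common practice of setting aside a pre-vaccination period leaves the period after vaccination confounded.

In this work, we use the fact that illness typically changes \emph{when} a person is vaccinated rather than \emph{whether}. Postponement rearranges background events on the scale of time since vaccination, whereas a causal effect changes their number. The two can be told apart unless the rearrangement carries events arbitrarily far. We find the exact moment condition on the delay that prevents this (Theorems \ref{T:id} and \ref{T:sharp}), and the minimax error in finite samples (Theorem \ref{T:rate}).

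Conservation arguments of a related kind are used in studies of mortality displacement \citep{ZDS99} and of bunching \citep{CFOP11}. The exponent $1/2$ is known from the ``extra head'' problem, which asks for a random shift of a sequence of coin tosses that places a head at the origin and leaves the law of the other tosses unchanged. \citet{L02} showed that such a shift can have tail of order $x^{-1/2}$, but no finite moment of order $1/2$. Our proof of Theorem \ref{T:sharp} adapts the construction of \citet{L02} and \citet{HP05}. Our positive results cannot be deduced from Liggett's bound, because they use only expected counts and allow heterogeneous, dependent outcomes. To our knowledge, the identification results and the minimax rates are new.

\section{A motivating target trial}\label{S:trial}

Consider i.i.d.\ individuals who intend to receive one dose of a vaccine. Time is measured in days $k\in\Z$. Let $T$ be the day of vaccination, with $T=\infty$ if it never takes place. Let $Y_k$ be the number of events on day $k$, and $Y_k^0$ the number that would have occurred had the vaccine been withheld. The vaccine acts during a window $\mathcal W=\{T,\dots,T+m-1\}$ of known length $m$, which is empty if $T=\infty$. Write
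\[
S=\sum_{k\in\mathcal W}Y_k,\qquad S^0=\sum_{k\in\mathcal W}Y_k^0 ,
\]
and suppose that both have finite, positive means.

The target trial enrols people at the moment they present for vaccination, randomises them to vaccine or placebo, and follows them for $m$ days.

\begin{definition}[Rate ratio among the treated]
$\theta:=E[S]/E[S^0]$.
\end{definition}

This is also the type of estimand considered by \citet{DSMT26}. It equals the cumulative rate ratio $CRR_m$ of \citet{PPS26} if the vaccine multiplies the rate by the same factor in every person and health state. We do not assume this.

To fix ideas, let $m=1$ and let the vaccine be inert. Suppose that illness occurs independently on $10\%$ of days and multiplies the risk on that day by ten. Anyone who is ill on the planned day comes one day later. In units of the healthy risk, the mean risk is $1.09$ on the day of vaccination, $2.71$ on the day before, and $1.90$ on all other days. An SCCS analysis that sets aside the day before vaccination finds a rate ratio of $1.09/1.90=0.57$. However, the deficit on day $T$ and the excess on day $T-1$ both equal $0.81$. The day that was set aside contains the required correction.

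\section{Data generation}\label{S:data}

Let $U$ collect all characteristics that are fixed at baseline, measured or not. It includes a planned vaccination date $R\in\Z$, and the path of a measured discrete covariate $L_k$, such as season or age group. The actual date is
\[
T=R+\Delta,\qquad \Delta\in\Z\cup\{\infty\}.
\]
We call $\Delta$ the delay and $\Delta=\infty$ a cancellation. Neither $R$ nor $\Delta$ is observed. The planned date can be related to fixed characteristics in any way, and the delay can depend on hidden time-varying factors and on events. People who never intend to be vaccinated are outside the population and do not count as cancellations. The usual no-confounding model is the case $\Delta=0$, obtained by including $T$ in $U$.

The record of a vaccinated person is $(L_{T+s},Y_{T+s})_{|s|\le t}$. A case is a vaccinated person whose record contains an event. We observe only the records of the cases among $N$ individuals. Throughout, $K\ge4$ is a constant.

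\begin{assumption}[Mean stationarity]\label{A:stat}
$E[Y^0_k\mid U]=\mu b_k$, where $\mu=\mu(U)\in(0,1]$ and $b_k=b(U,L_k)\in[0,K]$ are unknown.
\end{assumption}

This is the stationarity assumption of \citet{PPS26}, imposed only on untreated means. The factor $\mu$ sets the scale of a person's risk and can be arbitrarily small. We write $E^*[F]=E[\mu F]/E[\mu]$, and $P^*$ for the corresponding probability.

\begin{assumption}[Transient effect]\label{A:trans}
$E[Y_k-Y_k^0\mid U,\Delta]=0$ whenever $k\notin\mathcal W$.
\end{assumption}

Inside the window, the effect can vary freely between days, people and health states. The window must be long enough to contain any later events that the vaccine causes indirectly.

\begin{assumption}[Time point positivity]\label{A:pos}
There is an integer $D_0\ge\max(m,2)$ such that the following holds for all integers $D\in[D_0,t/5]$ and $\tau\in\Z$. Each level of $L$ that occurs within $2D$ days of $\tau$ occurs on at least $D/K$ of the days $k$ with $3D\le|k-\tau|\le4D$.
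\end{assumption}

Assumption \ref{A:pos} holds if $L$ is constant, if it has a period of at most $\min(D_0,K)$, or if it consists of age groups of length at least $2t$.

The confounding is described by
\[
\pi(\delta)=P(\Delta=\delta\mid U),\qquad r_k(\delta)=E[Y_k^0\mid U,\Delta=\delta]/\mu-b_k .
\]
Exchangeability would make every $r_k(\delta)$ zero. We replace it by the following condition.

\begin{assumption}[Short memory]\label{A:mem}
$\sum_{k}r_k(\delta)^2\le K\log\{e/\pi(\delta)\}$ whenever $\pi(\delta)>0$.
\end{assumption}

Although this condition mentions the delay, it holds for \emph{every} delay when the underlying risk is weakly dependent. Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $\ell^2(\Z)$.

\begin{lemma}\label{L:mem}
Let $\mathcal G$ be a $\sigma$-field for which $U$ and $\Delta$ are measurable, and let $\lambda_k=E[Y_k^0\mid\mathcal G]/\mu$. Suppose that
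\begin{equation}\label{E:subg}
E[\exp\langle a,\lambda-b\rangle\mid U]\le\exp(\sigma^2\|a\|^2/2)
\end{equation}
for all finitely supported $a$. Then Assumption \ref{A:mem} holds for $K\ge2\sigma^2$. If, given $U$, the $\lambda_k$ are $\ell$-dependent and lie in an interval of length $c$, then \eqref{E:subg} holds with $\sigma^2=(\ell+1)c^2/4$.
\end{lemma}

If the delay responds to a hidden health process, we can let $\mathcal G$ contain that process. Then $\lambda_k$ is a relative risk, and $K$ does not depend on how rare the outcome is. If the delay responds to the whole untreated event history, we can take $\lambda_k=Y_k^0/\mu$, although $K$ then grows as the outcome becomes rarer. The proofs of Lemma \ref{L:mem} and of all later results are in Appendix \ref{APP}.

\section{Identification}\label{S:id}

We count the excess events in a wide period around vaccination, with weights that change little when the date is moved. Let $w_1$ and $w_2$ be the even, continuous, piecewise linear functions
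\[
w_1(x)=\min\{1,(2-|x|)_+\},\qquad w_2(x)=\min\{1,(|x|-2)_+,(5-|x|)_+\}.
\]
For an integer $D\in[D_0,t/5]$, let $B_i(\tau,l)=\sum_{k:L_k=l}w_i\{(k-\tau)/D\}$, and define
\[
\psi_D(\tau)_k=w_1\Big(\frac{k-\tau}{D}\Big)-\frac{B_1(\tau,L_k)}{B_2(\tau,L_k)}\,w_2\Big(\frac{k-\tau}{D}\Big),
\qquad X_D=\sum_k\psi_D(T)_kY_k ,
\]
with $0/0=0$ and $\psi_D(\infty)=0$. Without covariates, the ratio $B_1/B_2$ is $3/4$. Both $S$ and $X_D$ are functions of the record, and both vanish for non-cases.

Let $I(q)=q\sqrt{\log(e/q)}$, with $I(0)=0$. This function is increasing and concave on $[0,1]$.

\begin{proposition}[Bias from confounded timing]\label{P:bias}
Under Assumptions \ref{A:stat}--\ref{A:mem}, if $P^*(\Delta=\infty)\le q$, then
\begin{multline*}
\frac{|E[X_D]-E[S-S^0]|}{E[\mu]}\\
\le C\left\{\frac1{\sqrt D}+\sqrt D\,E^*\Big[\min\Big(1,\frac{|\Delta|}{D}\Big)\sqrt{\log(2+|\Delta|)};\,\Delta\ne\infty\Big]+\sqrt D\,I(q)\right\}
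\end{multline*}
whenever the right-hand side is finite. The constant $C$ depends only on $K$.
\end{proposition}

Any vaccination date can be written as $R+\Delta$, for example with $R$ the start of the campaign. The bound is informative when $R$ can be chosen so that the delays are short relative to the follow-up. Widening the period then reduces the bias from postponement, and increases the bias from cancellation.

To reach the critical moment, we average over scales. Let
\[
\overline X_J=\frac1J\sum_{j=0}^{J-1}X_{2^jD_0}.
\]

\begin{theorem}[Identification without exchangeability]\label{T:id}
Suppose that Assumptions \ref{A:stat}--\ref{A:mem} hold for every $t$, that no vaccination is cancelled, and that $E^*|\Delta|^{1/2}<\infty$. Then, as $J\to\infty$,
\[
\frac{E[S\mid\mathrm{case}]}{E[S-\overline X_J\mid\mathrm{case}]}=\theta+O(J^{-1/2}),
\]
where cases are defined by any follow-up $t\ge5\cdot2^{J-1}D_0$.
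\end{theorem}

Theorem \ref{T:id} permits unmeasured time-varying confounding, event-dependent treatment, clustered events and heterogeneous effects at the same time. The delay need not have a finite mean. The next result shows that the exponent cannot be lowered, even if we use the joint law of all events and unlimited follow-up.

\begin{theorem}[Sharpness]\label{T:sharp}
Fix $\mu,\nu_1\in(0,1)$. For every $\nu_0\in(0,1)$ there is a model without covariates, satisfying Assumptions \ref{A:stat}--\ref{A:mem} with $K$ depending only on $\mu$, in which:
\begin{enumerate}
\item[(i)] the $Y_k^0$ are i.i.d.\ Bernoulli$(\mu)$;
\item[(ii)] $0\le\Delta<\infty$ and $P(\Delta\ge x)=O(x^{-1/2})$, so that $E[\Delta^p]<\infty$ for all $0<p<1/2$;
\item[(iii)] the $Y_{T+s}$, $s\in\Z$, are independent Bernoulli variables, with mean $\nu_1$ for $0\le s<m$ and mean $\mu$ otherwise;
\item[(iv)] $\theta=\nu_1/\nu_0$.
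\end{enumerate}
If $\nu_0=\nu_1$, the vaccine is inert: $Y_k=Y_k^0$ for all $k$.
\end{theorem}

The law in (iii) does not depend on $\nu_0$. It is that of the standard discrete-time SCCS model with rate ratio $\nu_1/\mu$, and it shows no dip before vaccination, no trend and no clustering. Yet the true rate ratio can be any number greater than the daily risk $\nu_1$.

Short memory can itself be dropped, at the price of a higher moment.

\begin{proposition}[Stationarity alone]\label{P:stat}
Suppose that $L$ is constant, that Assumptions \ref{A:stat} and \ref{A:trans} hold, and that no vaccination is cancelled. Suppose that, for some $\mathcal G$ as in Lemma \ref{L:mem}, the process $\lambda$ is bounded by a constant and is covariance stationary given $U$. If $E^*|\Delta|<\infty$, then $E[X_D]\to E[S-S^0]$ as $D\to\infty$, so that $\theta$ is identified.

The exponent $1$ is sharp for identification from expected counts. In this class there is an inert vaccine, with $E|\Delta|^p<\infty$ for all $0<p<1$, whose curve $s\mapsto E[Y_{T+s}]$ equals that of a standard SCCS model with $\theta>1$.
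\end{proposition}

The limits above are needed because the delay may carry information about the risk on distant days. If it does not, a fixed follow-up suffices, and we can allow an unknown age effect with one parameter per day. For the next result only, everyone is followed on days $1,\dots,t$, cases are defined on these days, and $T$ has support $\mathcal T\subset\{1,\dots,t-m+1\}$.

\begin{proposition}[Local confounding]\label{P:local}
Suppose that Assumption \ref{A:trans} holds, and that $E[Y_k^0\mid U]=\mu(U)b_k$ for unknown constants $b_k>0$. Suppose that $|\Delta|\le d$, and that $r_k(\Delta)=0$ whenever $|k-R|>\ell$. Join $\tau\in\mathcal T$ to $k\in\{1,\dots,t\}$ if $|k-\tau|>\max(d+\ell,m)$, and suppose that this bipartite graph is connected.

Let $F(\tau,k)=E[\ind(T=\tau)Y_k\mid\mathrm{case}]$. There is a unique rank-one matrix $F^0$ that agrees with $F$ on the edges of the graph, and
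\[
\theta=\frac{E[S\mid\mathrm{case}]}{E[S\mid\mathrm{case}]-\sum_{\tau,k}\{F(\tau,k)-F^0(\tau,k)\}}.
\]
If the counts have finite variances, $\theta$ can be estimated at the parametric rate.
\end{proposition}

In practice, one fits the age effect away from vaccination, and adds up observed minus fitted events both before and after vaccination. The total estimates the number of events that the vaccine caused.

\section{Estimation}\label{S:est}

We return to the setting of Section \ref{S:data} and add a regularity condition.

\begin{assumption}[Bounded rates and dispersion]\label{A:disp}
Both $E[S]$ and $E[S^0]$ lie in $[mE[\mu]/K,\,KmE[\mu]]$. Moreover,
\[
E\Big[\Big\{\sum_ka_k(Y_k-\mu b_k)\Big\}^2\Big]\le KE[\mu]
\]
whenever $a$ is a function of $(U,\Delta)$ that is supported on $\{k:|k-T|\le t\}$ and has $\|a\|\le1$.
\end{assumption}

The second part limits overdispersion, but does not require independent events.

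Fix $m,D_0,K$ and $p,M>0$. Let $\mathcal P=\mathcal P(n,t,q)$ consist of all laws and population sizes $N$ that satisfy Assumptions \ref{A:stat}--\ref{A:disp} and
\[
NE[\mu]\ge n,\qquad E^*[|\Delta|^p;\Delta\neq\infty]\le M,\qquad P^*(\Delta=\infty)\le q .
\]
Up to constants, $NE[\mu]$ is the expected number of events in the risk windows, so $n$ measures the size of the case series however rare the outcome is. Put
\[
h=n^{-1/2}+q\sqrt{\log(e/q)}
\]
and
\[
\rho=\begin{cases}
h^{1/2}+t^{-1/2}, & p>1,\\[2pt]
h^{1-\frac1{2p}}\{\log(1/h)\}^{\frac1{4p}}+t^{\frac12-p}(\log t)^{1/2}, & 1/2<p\le1,\\[2pt]
\{\log(1/h)\}^{-1/2}+(\log t)^{-1/2}, & p=1/2,\\[2pt]
1, & 0<p<1/2 .
\end{cases}
\]

\begin{theorem}[Minimax error]\label{T:rate}
There are positive constants $c,C,h_0,t_0$, depending only on $m,D_0,K,p,M$, such that for $h\le h_0$ and $t\ge t_0$,
\[
c\rho\le\inf_{\widehat\theta}\ \sup_{\mathcal P}\ E|\widehat\theta-\theta|\le C\rho ,
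\]
where the infimum is over all estimators based on the case series. For $p\ge1/2$, the upper bound is attained by
\begin{equation}\label{E:est}
\widehat\theta=\frac{\sum_{\mathrm{cases}}S}{\sum_{\mathrm{cases}}(S-X)},
\end{equation}
truncated to $[K^{-2},K^2]$ and set to $1$ if the denominator vanishes. Here $X=X_D$ if $p>1/2$ and $X=\overline X_J$ if $p=1/2$, with $D$ and $J$ given in Appendix \ref{APP:upper}.
\end{theorem}

For light-tailed delays, long follow-up and no cancellations, the rate is $n^{-1/4}$. The lower bound in this case uses delays of at most one day. The loss relative to Proposition \ref{P:local} is therefore due to the length of the history that a delay can respond to.

Cancellations act like a smaller sample. For $p>1$, a fraction $q$ of health-dependent cancellations leaves an error of order $q^{1/2}\{\log(1/q)\}^{1/4}$, whatever the number of cases and the length of follow-up. This is much larger than $q$.

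The lower bounds use simple confounders: independent daily health shocks, and a nonnegative delay chosen on the planned day from past and present shocks. They are attained with rare outcomes. We do not claim that the same rates are optimal for a fixed, frequent outcome, although the threshold $1/2$ holds at every frequency by Theorem \ref{T:sharp}. Recording the calendar date $T$ does not improve the worst case; see Appendix \ref{APP:lower}.

\section{Testing}\label{S:test}

Consider the sharp null hypothesis that $Y_k=Y_k^0$ for all $k$. \citet{PPS26} showed that testing this hypothesis can require fewer assumptions than the standard SCCS estimator does. Under confounded timing, testing and estimation have the same worst-case rate.

\begin{corollary}\label{C:test}
Consider the setting of Theorem \ref{T:rate}, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] For $p\ge1/2$, the test that rejects when $|\widehat\theta-1|>C\rho/\alpha$ has level $\alpha$ over $\mathcal P$. Its power is at least $1-\alpha$ whenever $|\theta-1|>2C\rho/\alpha$.
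\item[(ii)] For every $\varepsilon>0$ there is $c_\varepsilon>0$, not depending on $(n,t,q)$, with the following property. The class $\mathcal P$ contains an unconfounded model, with independent events and a constant rate ratio $\theta\ge1+c_\varepsilon\rho$, against which every level-$\alpha$ test of the sharp null has power at most $\alpha+\varepsilon$.
\end{enumerate}
\end{corollary}

\section{Discussion}

A causal interpretation of an SCCS study does not require that all time-varying confounders are measured. It is enough that they move the treatment date by a limited amount, and we have determined how limited this amount must be. The relevant quantities, namely how long people postpone and how many never return, can be studied in appointment records without knowing why people postponed.

The results also suggest a change in practice. When treatment is postponed, a dip or an excess of events before vaccination should be counted together with the risk window, since it offsets the bias there.

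There are limitations. We considered one treatment episode and outcomes that do not end follow-up. Outside the setting of Proposition \ref{P:local}, stationarity within covariate levels must hold over a period that is long compared with the delays. The constants in our bounds are not optimised, and the choice of $D$ requires bounds on the delays and cancellations. We have not evaluated the estimators in simulations or on data.

\begin{thebibliography}{99}
\bibitem[Arellano and Bond(1991)]{AB91} Arellano, M. and Bond, S. (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. \emph{Rev. Econ. Stud.} 58, 277--297.
\bibitem[Bonhomme et al.(2025)]{BDG25} Bonhomme, S., Dano, K. and Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.
\bibitem[Chetty et al.(2011)]{CFOP11} Chetty, R., Friedman, J. N., Olsen, T. and Pistaferri, L. (2011). Adjustment costs, firm responses, and micro vs.\ macro labor supply elasticities. \emph{Q. J. Econ.} 126, 749--804.
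\bibitem[Denz et al.(2026)]{DSMT26} Denz, R., Saatkamp, F., Meiszl, K. and Timmesfeld, N. (2026). The symmetric pair matching design: a self-controlled method with automatic adjustment for time effects. arXiv:2608.25979.
\bibitem[Eti\'evant et al.(2026)]{EGF26} Eti\'evant, L., Gail, M. H. and Follmann, D. (2026). A causal framework for the self-controlled case series design. \emph{J. Causal Inference} 14.
\bibitem[Farrington(1995)]{F95} Farrington, C. P. (1995). Relative incidence estimation from case series for vaccine safety evaluation. \emph{Biometrics} 51, 228--235.
\bibitem[Farrington et al.(2009)]{FWH09} Farrington, C. P., Whitaker, H. J. and Hocine, M. N. (2009). Case series analysis for censored, perturbed, or curtailed post-event exposures. \emph{Biostatistics} 10, 3--16.
\bibitem[Farrington et al.(2018)]{FWG18} Farrington, P., Whitaker, H. and Ghebremichael Weldeselassie, Y. (2018). \emph{Self-Controlled Case Series Studies: A Modelling Guide with R}. CRC Press.
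\bibitem[Feller(1968)]{Fe68} Feller, W. (1968). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd ed. Wiley.
\bibitem[Fine and Chen(1992)]{FC92} Fine, P. E. M. and Chen, R. T. (1992). Confounding in studies of adverse reactions to vaccines. \emph{Am. J. Epidemiol.} 136, 121--135.
\bibitem[Holroyd and Peres(2005)]{HP05} Holroyd, A. E. and Peres, Y. (2005). Extra heads and invariant allocations. \emph{Ann. Probab.} 33, 31--52.
\bibitem[Liggett(2002)]{L02} Liggett, T. M. (2002). Tagged particle distributions or how to choose a head at random. In \emph{In and Out of Equilibrium}, Progr. Probab. 51, 133--162. Birkh\"auser.
\bibitem[Miao et al.(2018)]{MGT18} Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.
\bibitem[Per\'enyi et al.(2026)]{PPS26} Per\'enyi, G., Piccininni, M. and Stensrud, M. J. (2026). Causal inference from self-controlled case series. arXiv preprint, November 2026.
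\bibitem[Shahn et al.(2023)]{SHR23} Shahn, Z., Hern\'an, M. A. and Robins, J. M. (2023). A formal causal interpretation of the case-crossover design. \emph{Biometrics} 79, 1330--1343.
\bibitem[Wooldridge(1997)]{W97} Wooldridge, J. M. (1997). Multiplicative panel data models without the strict exogeneity assumption. \emph{Econometric Theory} 13, 667--678.
\bibitem[Zeger et al.(1999)]{ZDS99} Zeger, S. L., Dominici, F. and Samet, J. (1999). Harvesting-resistant estimates of air pollution effects on mortality. \emph{Epidemiology} 10, 171--175.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large Supplementary Materials}\end{center}

\section{Proofs}\label{APP}

Constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

\subsection{Proof of Lemma \ref{L:mem}}
We have $r(\delta)=E[\lambda-b\mid U,\Delta=\delta]$. By Jensen's inequality and \eqref{E:subg},
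\[
\pi(\delta)\exp\langle a,r(\delta)\rangle\le\exp(\sigma^2\|a\|^2/2).
\]
Take $a_k=r_k(\delta)/\sigma^2$ on a finite set and $a_k=0$ elsewhere, and let the set increase to $\Z$. This gives $\|r(\delta)\|^2\le2\sigma^2\log\{1/\pi(\delta)\}$.

For the last claim, split $\langle a,\lambda-b\rangle$ by the residue of $k$ modulo $\ell+1$. Each of the $\ell+1$ sums has independent terms. H\"older's inequality across the sums and Hoeffding's lemma within them give the bound $\exp\{(\ell+1)c^2\|a\|^2/8\}$. \qed

\subsection{Proof of Proposition \ref{P:bias}}
We first record the properties of the weights. Since $D\ge m$, we have $\psi_D(\tau)_k=1$ for $\tau\le k<\tau+m$. By Assumption \ref{A:pos}, $B_1(\tau,l)>0$ implies $B_2(\tau,l)\ge D/K$. Hence the weights sum to zero within each level of $L$, and
\begin{equation}\label{E:orth}
\langle\psi_D(\tau),b\rangle=0 .
\end{equation}
For the same reason, $B_1/B_2=B_1/\max(B_2,D/K)$. As $B_1\le3D$, this ratio is at most $3K$. When $\tau$ increases by one, $B_1$ and $B_2$ change by at most $2$ and $4$, the total variations of $w_1$ and $w_2$. The ratio thus changes by at most $(2K+12K^2)/D$.

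It follows that $\psi_D(\tau)$ has at most $10D$ nonzero entries, each bounded by $C$, and that each entry changes by at most $C/D$ when $\tau$ increases by one. Therefore, for $\tau,\delta\in\Z$,
\begin{equation}\label{E:lip}
\|\psi_D(\tau)\|\le C\sqrt D,\qquad\|\psi_D(\tau+\delta)-\psi_D(\tau)\|\le C\sqrt D\min(1,|\delta|/D).
\end{equation}

The vector $\psi_D(T)$ is a function of $(U,\Delta)$. Assumption \ref{A:trans} and \eqref{E:orth} give
\[
E[X_D]-E[S-S^0]=E[\mu\langle\psi_D(T),r(\Delta)\rangle].
\]
By Assumption \ref{A:stat}, $\sum_\delta\pi(\delta)r_k(\delta)=0$ for each $k$. Since $\psi_D(R)$ is a finitely supported function of $U$, we may subtract it:
\[
\frac{E[X_D]-E[S-S^0]}{E[\mu]}=E^*\Big[\sum_\delta\pi(\delta)\langle\psi_D(R+\delta)-\psi_D(R),r(\delta)\rangle\Big].
\]
By the Cauchy--Schwarz inequality, Assumption \ref{A:mem} and \eqref{E:lip}, the absolute value is at most
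\begin{equation}\label{E:sum}
C\sqrt D\,E^*\Big[\sum_{\delta\in\Z}\min(1,|\delta|/D)\,I\{\pi(\delta)\}+I\{\pi(\infty)\}\Big].
\end{equation}
Concavity gives $E^*I\{\pi(\infty)\}\le I(q)$. For $x,y\in(0,1]$,
\[
I(x)\le x\sqrt{\log(e/y)}+y .
\]
This is clear if $x\ge y$. If $x<y$, use $\sqrt{\log(e/x)}\le\sqrt{\log(e/y)}+\sqrt{\log(y/x)}$ and $x\sqrt{\log(y/x)}\le y$. Taking $y=(2+|\delta|)^{-3}$ gives
\[
I\{\pi(\delta)\}\le C\pi(\delta)\sqrt{\log(2+|\delta|)}+(2+|\delta|)^{-3}.
\]
Substitute this in \eqref{E:sum} and use $\sum_\delta|\delta|(2+|\delta|)^{-3}<\infty$ to obtain the claim. The last display also shows that $E^*\|r(\Delta)\|<\infty$ when the claimed bound is finite, so all expectations above exist. \qed

\subsection{Proof of Theorem \ref{T:id}}
For $D\ge2$, define
\[
\beta_p(D)=\begin{cases}
D^{-1/2},&p>1,\\
D^{1/2-p}(\log D)^{1/2},&1/2<p\le1,\\
(\log D)^{-1/2},&p=1/2,\\
1,&0<p<1/2.
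\end{cases}
\]
Let $D=2^{J-1}D_0$, and let $X=X_D$ if $p>1/2$ and $X=\overline X_J$ if $p=1/2$. We show that if $E^*[|\Delta|^p;\Delta\ne\infty]\le M$, then
\begin{equation}\label{E:bias}
|E[X]-E[S-S^0]|\le C\,E[\mu]\,\{\beta_p(D)+\sqrt D\,I(q)\}.
\end{equation}
We apply Proposition \ref{P:bias}, and write $x$ for a positive integer value of $|\Delta|$. Since $\log(2+x)/x$ is decreasing,
\begin{equation}\label{E:log}
\log(2+x)\le\max(1,x/D)\log(2+D).
\end{equation}

If $p>1$, then $x\sqrt{\log(2+x)}\le Cx^p$, and \eqref{E:bias} follows. If $1/2<p\le1$, then \eqref{E:log} gives
\[
\min(1,x/D)\sqrt{\log(2+x)}\le(x/D)^p\sqrt{\log(2+D)},
\]
and \eqref{E:bias} follows again.

For $p=1/2$, put $D_j=2^jD_0$. Summing two geometric series,
\[
\sum_{j=0}^{J-1}\sqrt{D_j}\min(1,x/D_j)\le C\min(\sqrt x,\sqrt D).
\]
By \eqref{E:log}, the product of this sum and $\sqrt{\log(2+x)}$ is at most $C\sqrt{x\log(2+D)}$. Also, $\sum_jD_j^{-1/2}\le C$. Dividing by $J\asymp\log D$ proves \eqref{E:bias}.

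Now take $p=1/2$ and $q=0$. Then $E[S-\overline X_J]=E[S^0]+O(J^{-1/2})$. Both $S$ and $\overline X_J$ vanish for non-cases, so conditioning on being a case divides their means by the same positive number. \qed

\subsection{Proof of Theorem \ref{T:sharp}}
Let $U$ be constant, $R=0$ and $b_k=1$. Let $\omega=(Y_k^0)_{k\in\Z}$ be i.i.d.\ Bernoulli$(\mu)$. By Lemma \ref{L:mem}, Assumption \ref{A:mem} holds for any delay if $K\ge1/(2\mu^2)$. Define the likelihood ratios
\[
a_k=\prod_{i=0}^{m-1}\Big(\frac{\nu_0}{\mu}\Big)^{\omega_{k+i}}\Big(\frac{1-\nu_0}{1-\mu}\Big)^{1-\omega_{k+i}},
\]
which are bounded, positive and have mean one. Define a two-sided walk by $H_0=0$ and $H_{k+1}-H_k=1-a_k$. With $\xi$ an independent uniform variable on $(0,1)$, let
\[
\Delta=\min\{k\ge0:H_{k+1}<\xi\}.
\]
This is a stopping time for a hidden prodrome that announces each untreated event $m-1$ days ahead.

For $i\le k$, let
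\[
A(i,k)=\{x\in(H_i,H_i+1]:x\le H_j\text{ for all }i<j\le k\},
\]
and write $|\cdot|$ for length. Then $|A(0,k)|=P(\Delta\ge k\mid\omega)$. For fixed $k$, the sets $A(i,k)$ are disjoint, because $x\in A(i,k)$ implies that $i$ is the last index up to $k$ with $H_i<x$.

\emph{The tail.} For $0\le i<k$, the set $A(i,k)$ lies in $(\min_{0\le j\le k}H_j,H_k]$. By stationarity of the increments,
\[
kP(\Delta\ge k)\le\sum_{j=1}^kP(\Delta\ge j)=\sum_{i=0}^{k-1}E|A(i,k)|\le2E\max_{0\le j\le k}|H_j|\le C\sqrt k .
\]
For the last step, split the increments by their residue modulo $m$ and apply Doob's inequality to each of the $m$ sums of independent centred terms. This proves (ii).

\emph{The law seen from $T$.} Let $\Theta(i,k)=|A(i,k)\cap(H_{k+1},\infty)|$, so that $\Theta(0,k)=P(\Delta=k\mid\omega)$. For fixed $k$, these intersections are disjoint subsets of $(H_{k+1},H_k+1]$, an interval of length $a_k$. Hence $\sum_{i\le0}\Theta(i,0)\le a_0$. By stationarity, the left-hand side has mean $\sum_{k\ge0}P(\Delta=k)=1=E[a_0]$. Equality therefore holds almost surely.

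For any bounded measurable $f$, stationarity now gives
\begin{align*}
E f\{(\omega_{\Delta+s})_s\}&=\sum_{k\ge0}E\big[\Theta(0,k)f\{(\omega_{k+s})_s\}\big]\\
&=\sum_{k\ge0}E[\Theta(-k,0)f(\omega)]=E[a_0f(\omega)].
\end{align*}
Thus the $Y^0_{T+s}$ are independent, with mean $\nu_0$ for $0\le s<m$ and mean $\mu$ otherwise.

If $\nu_0=\nu_1$, put $Y=Y^0$. Otherwise, put $Y_k=Y_k^0$ outside $\mathcal W$, and use new independent Bernoulli$(\nu_1)$ variables inside $\mathcal W$. This gives (iii), (iv) and Assumption \ref{A:trans}. \qed

\subsection{Proof of the upper bound in Theorem \ref{T:rate}}\label{APP:upper}
Define
\[
D_h=\begin{cases}
h^{-1},&p>1,\\
\{h^{-2}\log(1/h)\}^{1/(2p)},&1/2<p\le1,\\
h^{-2}/\log(1/h),&p=1/2,\\
h^{-2},&0<p<1/2.
\end{cases}
\]
For small $h$ and large $t$, substitution gives
\begin{equation}\label{E:bal}
\log D_h\asymp\log(1/h),\qquad\beta_p(D_h)\asymp h\sqrt{D_h},\qquad\rho\asymp\beta_p\{\min(D_h,t)\}.
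\end{equation}
Moreover, $\beta_p$ is eventually nonincreasing, and $\beta_p(D)\asymp\beta_p(D')$ if $D\asymp D'$.

Assumption \ref{A:disp} implies $\theta\in[K^{-2},K^2]$, which settles the case $p<1/2$. For $p\ge1/2$, let $J$ be the largest integer with $D=2^{J-1}D_0\le\min(D_h,t/5)$.

By \eqref{E:orth}, \eqref{E:lip} and Assumption \ref{A:disp}, $E[X^2]\le CDE[\mu]$. Since $\mu\le1$, the same assumption gives $E[S^2]\le CE[\mu]$. The sums in \eqref{E:est} equal the corresponding sums over all $N$ individuals. Let $x$ and $y$ be the numerator and denominator of \eqref{E:est}, each divided by $NE[\mu]$. Put $x_0=E[S]/E[\mu]$ and $y_0=E[S^0]/E[\mu]$. Independence and \eqref{E:bias} give
\[
E|x-x_0|+E|y-y_0|\le C\{\beta_p(D)+\sqrt D\,I(q)+\sqrt{D/n}\}\le C\rho ,
\]
where the last step uses $D\le D_h$ and \eqref{E:bal}.

It remains to note that $|\widehat\theta-\theta|\le C(|x-x_0|+|y-y_0|)$. Indeed, $x_0,y_0\in[m/K,Km]$. If $|y-y_0|\le y_0/2$, the inequality holds for $x/y$, and truncation cannot increase the error. Otherwise, $|\widehat\theta-\theta|\le K^2\le C|y-y_0|$. \qed

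\subsection{Proof of the lower bound in Theorem \ref{T:rate}}\label{APP:lower}
Let $U$ and $L$ be constant, $R=0$ and $b_k=1$. Let $(Z_k)_{k\in\Z}$ be independent uniform signs, which represent health shocks. Define $z(s)=E[Z_{\Delta+s};\Delta\ne\infty]$. Since $E[Z_s]=0$,
\begin{equation}\label{E:z}
z(s)=E[Z_{\Delta+s}-Z_s;\Delta\ne\infty]-E[Z_s;\Delta=\infty].
\end{equation}
We first construct delays that create an excess at lag zero and spread the compensating deficit over distant lags.

\begin{lemma}\label{L:move}
Let $D=2^J\ge2$, and let $\widetilde u$ be the uniform probability mass function on the integers in $(-2D,-D]$. There is $c_0>0$, depending only on $p$ and $M$, such that the following holds for $0<\eta\le c_0\beta_p(D)$. There are two nonnegative delays, each a function of $(Z_k)_{k\le0}$ and an independent randomisation, and each with $E[\Delta^p;\Delta\ne\infty]\le M$, such that:
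\begin{enumerate}
\item[(a)] the first is finite and has $z(s)=\eta\{\ind(s=0)-\widetilde u(s)\}$;
\item[(b)] the second has $z(s)=\eta\,\ind(s=0)$ and $P(\Delta=\infty)\le\min\{1/2,\,2\eta/\sqrt{D\log D}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We select at most one rule from a list, independently of $Z$. The delay is zero unless the selected rule says otherwise. By \eqref{E:z}, $z$ is the sum of the contributions of the rules, weighted by their selection probabilities.

For $j\ge0$, let $u_j$ be uniform on the integers in $(-2^j,0]$, so that
\begin{equation}\label{E:refine}
u_{j+1}(s)=\tfrac12\{u_j(s)+u_j(s+2^j)\}.
\end{equation}
Let $\Sigma_i=\sum_{-i<s\le0}Z_s$ and $x_j=\frac12\sqrt{(j+1)2^j}$. Define
\[
G_j=\{\Sigma_{2^j}\le-x_j\},\qquad g_j=P(G_j),\qquad y_j=-E[\Sigma_{2^j}\mid G_j]\ge x_j .
\]
Each $g_j$ is positive, as $x_j\le2^j$. If $x\to\infty$ and $x^3/\sqrt i\to0$, then $P(\Sigma_i\le-x\sqrt i)$ is asymptotic to the standard normal tail probability at $x$ \citep[Chapter VII]{Fe68}. Hence $\log g_j\sim-j/8$. Since $1/8<(\log2)/4$, we have $g_j\ge c2^{-j/4}$ for all $j$. By symmetry within the block and independence outside it,
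\begin{equation}\label{E:cov}
E[Z_s;G_j]=-g_jy_ju_j(s).
\end{equation}

\emph{Part (a) for $p\le1$.} For $0\le j\le J$, rule $j$ sets $\Delta=2^j$ on $G_j$. By \eqref{E:cov} and \eqref{E:refine}, its contribution is
\[
g_jy_j\{u_j(s)-u_j(s+2^j)\}=2g_jy_j\{u_j(s)-u_{j+1}(s)\}.
\]
Select rule $j<J$ with probability $\eta/(2g_jy_j)$, and rule $J$ with probability $\eta/(g_Jy_J)$. Since $u_J(\cdot+D)=\widetilde u$, the contributions add up to
\[
z=\eta(u_0-u_J)+\eta(u_J-\widetilde u)=\eta(u_0-\widetilde u).
\]
The selection probabilities sum to at most $C\eta\sum_j2^{-j/4}$, and
\[
E[\Delta^p]\le\eta\sum_{j=0}^J\frac{2^{jp}}{x_j}=2\eta\sum_{j=0}^J\frac{2^{j(p-1/2)}}{\sqrt{j+1}}\le\frac{C\eta}{\beta_p(D)} .
\]
The function $\beta_p$ is bounded. For small $c_0$, the total selection probability is therefore at most $1/2$, and the moment is at most $M$.

\emph{Part (a) for $p>1$.} For $D\le i<2D$, rule $i$ sets $\Delta=1$ if $\Sigma_i<0$. We have
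\[
E[Z_s;\Sigma_i<0]=-d_i\,\ind(-i<s\le0),\qquad d_i=\frac{E|\Sigma_i|}{2i}\ge\frac1{2\sqrt{3i}},
\]
where the inequality follows from H\"older's inequality and $E\Sigma_i^4\le3i^2$. The contribution of rule $i$ is $d_i\{\ind(s=0)-\ind(s=-i)\}$. Selecting it with probability $\eta/(Dd_i)$ gives the required $z$. The total selection probability, and hence $E[\Delta^p]$, is at most $5\eta\sqrt D\le5c_0$. We take $5c_0\le\min(1/2,M)$.

\emph{Part (b).} Add one rule to the list in (a): set $\Delta=\infty$ if $\sum_{-2D<s\le-D}Z_s\le-x_J$. By \eqref{E:z} and a translate of \eqref{E:cov}, its contribution is $g_Jy_J\widetilde u$. Select it with probability $\eta/(g_Jy_J)\le C\eta$, which is at most $1/2$ for small $c_0$. This removes the term $-\eta\widetilde u$, and $P(\Delta=\infty)=\eta/y_J\le2\eta/\sqrt{D\log D}$.
\end{proof}

\emph{Two models.} Take either delay in Lemma \ref{L:move}, with $\eta\le1$. Put $q'=P(\Delta=\infty)$ and $\gamma=1/(2m)$. Let $\mu$ be small and $N=\lceil n/\mu\rceil$.

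In model $0$, the vaccine is inert. Given $(Z,\Delta)$, the variables $Y_k=Y_k^0$ are independent Bernoulli$(\mu\lambda_k)$, where
\begin{equation}\label{E:risk}
\lambda_k=1+\gamma\sum_{i=0}^{m-1}Z_{k-i}\in[1/2,3/2].
\end{equation}
Here $\theta=1$. The coefficients of the signs in $\langle a,\lambda-b\rangle$ have norm at most $\gamma m\|a\|=\|a\|/2$. Thus \eqref{E:subg} holds with $\sigma^2=1/4$, which gives Assumption \ref{A:mem}.

In model $1$, the delay is independent of the untreated outcomes. It equals $\infty$ with probability $q'$, and $0$ otherwise. The outcomes are independent Bernoulli variables with mean $\mu$, which vaccination multiplies during the window by
\[
\theta_1=1+\frac{\gamma\eta}{1-q'}\in[1+\gamma\eta,\,2].
\]

In both models, $E[S]$ and $E[S^0]$ lie in $[m\mu/4,2m\mu]$. The second moment in Assumption \ref{A:disp} is at most $2\mu+(2t+1)\mu^2$, which is below $4\mu$ for small $\mu$. Hence both models belong to $\mathcal P$ if $q'\le q$.

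\emph{Their distance.} Let $f_i(s)=E[Y_{T+s};T\ne\infty]$ in model $i$. Then
\[
f_0(s)=\mu\Big\{1-q'+\gamma\sum_{j=0}^{m-1}z(s-j)\Big\},\qquad f_1(s)=\mu\{1-q'+\gamma\eta\,\ind(0\le s<m)\}.
\]
With delay (b), $f_0=f_1$. With delay (a),
\[
f_1(s)-f_0(s)=\mu\gamma\eta\sum_{j=0}^{m-1}\widetilde u(s-j).
\]
This difference has squared norm at most $\mu^2\eta^2/(4D)$, and it vanishes on $|s|\le t$ if $D\ge t+m$.

Let $O=(Y_{T+s})_{|s|\le t}$, with $O=0$ if $T=\infty$. The case series is a function of $N$ independent copies of $O$. Let $Q_i$ put mass $f_i(s)$ on the vector with a single event at lag $s$, for $|s|\le t$, and the remaining mass on zero. The expected number of pairs of events in $O$ is at most $Ct^2\mu^2$. Hence the law of $O$ in model $i$ is within total variation distance $Ct^2\mu^2$ of $Q_i$. For $N$ copies, this error tends to zero as $\mu\to0$ with $n$ and $t$ fixed.

Since $f_1\ge\mu/2$, we have $\chi^2(Q_0,Q_1)\le\mu\eta^2/(2D)+O(\mu^2)$. The Kullback--Leibler divergence is at most $\chi^2$ and is additive over individuals. By Pinsker's inequality, the total variation distance $d_\mu$ between the laws of the two case series satisfies
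\begin{equation}\label{E:tv}
\limsup_{\mu\to0}d_\mu\le\eta\sqrt{n/D}.
\end{equation}
If $f_0=f_1$ on $|s|\le t$, then $Q_0=Q_1$ and $d_\mu\to0$.

\emph{Choice of parameters.} Fix $\varepsilon>0$. Let $D$ be the least power of two that is at least $\min(D_h,t+m)$, and let $\eta=c_1\beta_p(D)$ for a small constant $c_1$. By \eqref{E:bal}, $\eta\asymp c_1\rho$. If $D\ge t+m$, use delay (a); then $d_\mu\to0$. Otherwise $D\asymp D_h$, so that $\eta\le Cc_1h\sqrt D$, and there are two cases.

If $n^{-1/2}\ge h/2$, use delay (a). The bound in \eqref{E:tv} is at most $Cc_1$, which is less than $\varepsilon$ for small $c_1$.

If $I(q)\ge h/2$, use delay (b), so that $d_\mu\to0$. We must check that $q'\le q$. Since $I(q)\le C\sqrt q$, we have $q\ge ch^2$. Therefore
\[
q=\frac{I(q)}{\sqrt{\log(e/q)}}\ge\frac{ch}{\sqrt{\log(1/h)}},\qquad\text{while}\qquad q'\le\frac{2\eta}{\sqrt{D\log D}}\le\frac{Cc_1h}{\sqrt{\log(1/h)}} .
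\]
Thus $q'\le q$ for small $c_1$.

In every case, a sufficiently small $\mu$ gives two members of $\mathcal P$ with
\begin{equation}\label{E:pair}
d_\mu\le\varepsilon,\qquad\theta_1-1\ge c_\varepsilon\rho .
\end{equation}
For any estimator, the triangle inequality shows that its risks in the two models sum to at least $(\theta_1-1)(1-d_\mu)$. Taking $\varepsilon=1/2$ proves the lower bound. \qed

\emph{Calendar dates.} Suppose that $T$ is also recorded. Let $R$ be an independent uniform variable on $\{1,\dots,N_R\}$, and translate the construction by $R$. Given a finite $\Delta$ and the record, the law of $T$ is within total variation distance $\min(1,|\Delta|/N_R)$ of the law of $R$. The mean of this bound tends to zero as $N_R\to\infty$. Thus, for fixed $N$, recording $T$ increases the distance between the two models by an arbitrarily small amount. The same argument applies to any two of the models in Theorem \ref{T:sharp}.

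\subsection{Proof of Corollary \ref{C:test}}
By Theorem \ref{T:rate} and Markov's inequality, $P(|\widehat\theta-\theta|>C\rho/\alpha)\le\alpha$ throughout $\mathcal P$. The sharp null implies $\theta=1$, so (i) follows. For (ii), use \eqref{E:pair}. Model $0$ satisfies the sharp null, and the rejection probabilities of any test in the two models differ by at most $\varepsilon$. \qed

\subsection{Proof of Proposition \ref{P:stat}}
Without covariates, $\psi_D(\tau)_k=\phi\{(k-\tau)/D\}$ with $\phi=w_1-\frac34w_2$. Put
\[
g_\delta(s)=\phi\{(s-\delta)/D\}-\phi(s/D),\qquad V_D(\delta)=\sum_sg_\delta(s)\lambda_{R+s}.
\]
Since $E[\langle\psi_D(R),\lambda\rangle\mid U]=0$, Assumption \ref{A:trans} gives
\[
E[X_D]-E[S-S^0]=E[\mu]\,E^*[V_D(\Delta)].
\]
The total variation of $\phi$ is $5$, so $\sum_s|g_\delta(s)|\le5|\delta|$.

Fix $\delta$. The Fourier transform $\widehat g_\delta(x)=\sum_sg_\delta(s)e^{isx}$ is bounded by $5|\delta|$ and vanishes at $x=0$. The second differences of $s\mapsto\phi(s/D)$ have absolute sum at most $C/D$. Hence, for $0<|x|\le\pi$,
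\[
|\widehat g_\delta(x)|\le\frac{C}{D|1-e^{ix}|^2}\to0 .
\]
Given $U$, the variable $V_D(\delta)$ has mean zero, and its variance is the integral of $|\widehat g_\delta|^2$ against the spectral measure of $\lambda$. This tends to zero by dominated convergence. Thus $V_D(\delta)\to0$ in $P^*$-probability for each $\delta$, and so does $V_D(\Delta)$, because $\Delta$ is finite. Since $|V_D(\Delta)|\le C|\Delta|$, dominated convergence proves the first claim.

For the second claim, let $R=0$. For each $j\ge0$, partition $\Z$ into blocks of length $2^j$ with a uniformly random offset. Give each block an independent uniform sign, and let $Z_k^{(j)}$ be the sign of the block containing $k$. Take these processes to be independent, and put
\[
Z_k=\sum_{j\ge0}c_jZ_k^{(j)},\qquad c_j=\frac1{(j+1)(j+2)} .
\]
Then $Z$ is stationary and $|Z_k|\le1$. The covariance of $Z^{(j)}$ at lag $s$ is $(1-|s|/2^j)_+$. With $v_j=u_j*u_j$, it follows that
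\[
E\big[Z_s;\,Z^{(j)}_{1-2^j}=-1\big]=-c_j2^{j-1}v_j(s).
\]

Let rule $j$ set $\Delta=2^jB$ on this event, where $B$ is an independent Binomial$(2,1/2)$ variable. By \eqref{E:refine}, $E[v_j(s+2^jB)]=v_{j+1}(s)$. The contribution of rule $j$ to \eqref{E:z} is therefore $c_j2^{j-1}(v_j-v_{j+1})$.

Select rule $j$ with probability $\eta2^{1-j}/c_j$, where $\eta=1/32$. These probabilities sum to one. Since $v_j\to0$ uniformly, the contributions add up to $z(s)=\eta\,\ind(s=0)$. Moreover, for $0<p<1$,
\[
E[\Delta^p]\le C\sum_j(j+2)^22^{-j(1-p)}<\infty .
\]
Define the inert vaccine by \eqref{E:risk}, with $\mu\le1/2$. Then
\[
E[Y_{T+s}]=\mu\{1+\gamma\eta\,\ind(0\le s<m)\}
\]
for all $s\in\Z$, as claimed. \qed

\subsection{Proof of Proposition \ref{P:local}}
Put $a_\tau=E[\mu\,\ind(T=\tau)]/P(\mathrm{case})>0$. If $(\tau,k)$ is an edge and $T=\tau$, then $k\notin\mathcal W$ and $|k-R|\ge|k-\tau|-d>\ell$. On this event, $E[Y_k\mid U,\Delta]=\mu b_k$. Hence $F(\tau,k)=a_\tau b_k$ on the edges.

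These entries are positive and the graph is connected. They therefore determine the factors of a rank-one matrix up to multiplying $a$ by a constant and dividing $b$ by it. Thus $F^0(\tau,k)=a_\tau b_k$ for all pairs. Since everyone is vaccinated on a day in $\mathcal T$,
\[
P(\mathrm{case})\sum_{\tau,k}F^0(\tau,k)=E[\mu]\sum_{k=1}^tb_k=E\sum_{k=1}^tY_k^0 .
\]
The same sum with $F$ in place of $F^0$ equals $E\sum_{k=1}^tY_k$. By Assumption \ref{A:trans}, the difference is $E[S-S^0]$, which proves the formula.

Computing $F^0$ along a fixed spanning tree expresses $\theta$ as a smooth function of finitely many means among cases. The central limit theorem and the delta method give the last claim. \qed

\end{document}
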